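# Privacy Noise Shrinks the Wasserstein Radius: Optimal Certificates for Convex Losses on Differentially Private Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributionally robust optimization (DRO) certifies a model trained on locally private data by placing a Wasserstein ball around the noisy records. For $n$ records in dimension $p$, the accepted radius is a sampling term of order $n^{-1/p}$ plus the size of the noise. We ask for the smallest radius that certifies every loss that is convex and Lipschitz in the record. We find that noise can reduce this radius, and that local privacy removes its curse of dimensionality. For every unbiased $\epsilon$-locally private mechanism of bounded variance, a radius $O(\sqrt{e^\epsilon/n})$ suffices in any dimension, and this is optimal. For Gaussian noise of level $\sigma$ and $p\ge5$, we determine the optimal radius up to constants for all $n$ and $\sigma$. It falls from $n^{-2/p}$ to $n^{-1/2}$ as $\sigma$ grows from $0$ to $1$. Above the sharp threshold $\sigma=1/\sqrt{2\ln n}$, the recentered noisy sample dominates any population of unit diameter in convex order, and the required radius is exactly the error of the sample mean. For regular densities the threshold drops to $n^{-1/\max(p,4)}$, up to logarithms.**

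***Index Terms*—Federated learning, local differential privacy, distributionally robust optimization, convex order**

## I. Introduction

Under local differential privacy (LDP), the clients of a federated system may perturb their records before training. The model is then fitted to noisy data and used on clean data, so the server needs an upper bound on a risk that it cannot observe.

Shi, Hu, Wang, Zhu and Han [1], following Farokhi [2], obtain such a bound from DRO. They choose a Wasserstein ball around the noisy sample that contains the clean distribution. This leads to their problem DRPri-W, whose objective is the noisy empirical risk plus the radius times the Lipschitz constant of the loss. The radius is a sampling term plus a noise term. It increases with the noise and does not vanish as the sample grows.

The ball need not contain the clean distribution for the bound to hold. The logistic, hinge and softmax losses of linear models are convex in the record, and centered noise raises their expectation. This increase might pay for part of the sampling error. We therefore ask: *what is the smallest radius that certifies all convex Lipschitz losses, and how does it depend on the privacy noise?*

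Jensen's inequality removes the noise term. The difficulty is the sampling term, because convex Lipschitz functions are rich enough that their empirical means converge uniformly only at rate $n^{-2/p}$ when $p\ge5$. However, a convex function must bend to fit a sample, and wherever it bends the noise raises it. We make this balance quantitative. Our contributions are the following.

- For any unbiased LDP mechanism, we prove a radius bound with no explicit dependence on the dimension or the model class (Theorem 1). Its dependence on $n$ and $\epsilon$ is optimal.
- For Gaussian noise and $p\ge5$, we find the optimal radius at every noise level, including its logarithmic factor (Theorem 2).
- We determine when the noisy sample dominates the population in convex order. We obtain the exact constant in the worst case (Theorem 3) and the exact exponent for regular densities (Theorem 4).

Section II reviews earlier work, and Section III states the problem. Section IV develops the tools, and Section V gives the resulting radius rule. Section VI proves the upper bounds, Section VII proves the lower bounds, and Section VIII concludes.

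## II. Related Work

### A. Robust Learning from Private Data

The additive radius in [1], [2] comes from the triangle inequality and the concentration results of [4], as in the framework of [3]. Privacy and Wasserstein DRO have since been combined for federated multiclass classification [5]. A different approach corrects the bias that Gaussian noise induces in the risk [6]. We keep the objective of [1] and determine the radius it requires.

### B. Radii without the Curse of Dimensionality

For clean data, radii of order $n^{-1/2}$, up to logarithms, are known for linear models [7] and for loss classes of controlled complexity [8]. For such classes, Jensen's inequality and uniform convergence give similar rates under noise. For all convex Lipschitz losses, the same argument with Bronshtein's entropy bound [9] gives only $n^{-2/p}$, with no gain from the noise. We do not claim this noiseless rate as new.

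Goldfeld et al. [10] prove parametric rates for Gaussian-smoothed empirical measures. Our proof of Theorem 1 borrows their second-moment calculation for a likelihood ratio. Their smoothed measure is continuous and is built from the clean sample. Ours is discrete and contains one noisy copy of each record.

### C. Convex Order

Convex order is equivalent to the existence of a martingale coupling [11], and our radius is the dual form of a barycentric transport cost [12]. Sampling can destroy convex order. The works [13], [14] repair or test it by Wasserstein projection, with errors controlled by empirical Wasserstein distances. Pomatto, Strack and Tamuz [15] show that suitable independent noise can create stochastic dominance between two fixed laws on the line. We know of no earlier noise threshold for a finite sample to dominate its own population.

## III. System Modeling and Problem Formulation

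We write $\nu f=\int f\,d\nu$ and use the Euclidean norm. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, so that $\bar\Phi(t)\ge\varphi(t+1)$ for $t\ge0$. Constants in $\lesssim$ and $\asymp$ depend only on $p$ unless stated otherwise.

### A. Private Data Model

We consider one release of the data, with noise levels fixed in advance.

**Assumption 1.** *The records $X_1,\dots,X_n$ are independent and lie in a compact set $\mathcal X\subset\mathbb R^p$ of diameter at most $1$.*

Let $P$ be the average of their laws and $\mu$ its mean. Theorem 1 allows the laws to differ, as they do across clients. Theorems 2–4 take the records to be i.i.d.

Each record is independently replaced by $Y_j\sim Q_{X_j}$, where $Q_x$ has mean $x$. Let $M_n$ be the empirical measure of the $Y_j$, and put
$$M=\mathbb EM_n=\int Q_x\,dP(x),\qquad \Delta=\frac1n\sum_jY_j-\mu .$$

**Definition 1.** *The mechanism is $(\epsilon,\delta)$-LDP if $Q_x(S)\le e^\epsilon Q_{x'}(S)+\delta$ for all $x,x'\in\mathcal X$ and all Borel sets $S$.*

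The Gaussian mechanism is $Y_j=X_j+\sigma\xi_j$, with independent $\xi_j\sim N(0,I_p)$ as in [2]. We do not use the calibration of $\sigma$ in [1].

Labels are not perturbed in [1]. For a binary margin loss, we take the record to be the label times the feature vector, which leaves the noise Gaussian. For other losses, our results apply within each class and certify the class-conditional risks.

### B. Certificate Model

**Assumption 2.** *For every $\theta$, the loss $\ell(\cdot,\theta)$ is convex and $G(\theta)$-Lipschitz on $\mathbb R^p$.*

Nothing is assumed about the dependence on $\theta$. The certificate behind DRPri-W is
$$P\ell(\cdot,\theta)\le M_n\ell(\cdot,\theta)+\rho\,G(\theta)\quad\text{for all }\theta. \tag{1}$$
When $G(\theta)$ is the least Lipschitz constant, the right side equals the worst risk over the $W_1$-ball of radius $\rho$ around $M_n$ [3, Theorem 6.3].

Without convexity, the noise term in the radius is necessary. Indeed, $P=\delta_0$ and $\ell(y)=-|y|$ force $\rho\ge\frac\sigma n\sum_j|\xi_j|$.

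### C. Problem Formulation

Let $\mathcal F$ be the set of convex $1$-Lipschitz functions on $\mathbb R^p$. Inequality (1) holds for every loss satisfying Assumption 2 exactly when $\rho\ge R$, where
$$R=\sup_{f\in\mathcal F}\,(Pf-M_nf). \tag{2}$$
For the Gaussian mechanism and i.i.d. records, the optimal radius is $\rho^*(n,\sigma)=\sup_P\mathbb ER$. The supremum is over all $P$ whose support has diameter at most $1$.

Linear functions show that $R\ge|\Delta|$. Let $M_n^\circ$ be the empirical measure of the points $Y_j-\Delta$. It has mean $\mu$.

**Definition 2.** *The sample dominates $P$ if $Pf\le M_n^\circ f$ for every convex $f:\mathbb R^p\to\mathbb R$.*

In that case $Pf\le M_nf+|\Delta|$ for $f\in\mathcal F$, so $R=|\Delta|$. Our problem is to determine the size of $R$ and the noise level at which domination begins.

## IV. Reformulation by Tangent Planes

For convex $f$, let $\nabla f(x)$ be its subgradient of least norm, and put
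$$T_x(y)=f(x)+\nabla f(x)\cdot(y-x)\le f(y).$$

### A. Averaging over the Posterior

The first lemma bounds $f(Y_j)$ from below by averaging the tangent planes at the records that could have produced $Y_j$.

**Lemma 1.** *Let $a\ge0$ be measurable, with $a(x,y)M(dy)\le Q_x(dy)$ for every $x\in\mathcal X$. Put*
$$e_0(x)=\frac1n\sum_ja(x,Y_j)-1,\qquad e_1(x)=\frac1n\sum_ja(x,Y_j)(Y_j-x).$$
*Then $R\le|\Delta|+2\int(|e_0|+|e_1|)\,dP$ almost surely.*

*Proof.* Integrating the hypothesis gives $\int a(x,y)\,dP(x)\le1$ for $M$-almost every $y$, and hence almost surely at every $Y_j$.

Fix $f\in\mathcal F$ and $x_0\in\mathcal X$. The function $g=f-T_{x_0}$ is nonnegative, convex and $2$-Lipschitz, and it is at most $2$ on $\mathcal X$. Therefore
$$g(Y_j)\ge\int a(x,Y_j)\big[g(x)+\nabla g(x)\cdot(Y_j-x)\big]\,dP(x).$$
Averaging over $j$ gives $M_ng-Pg\ge\int(ge_0+\nabla g\cdot e_1)\,dP$. Finally, $|(P-M_n)T_{x_0}|\le|\Delta|$. □

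### B. Localization to Cubes

Inside a small cube, the increase caused by the noise absorbs a fixed amount of sampling error.

**Lemma 2.** *Let $\nu$ be a probability measure on a cube $C$ of diameter $d$. Put $\tau=\frac12\mathbb E(\sigma Z-d)_+$, where $Z\sim N(0,1)$. If $W_1(\lambda,\nu*N(0,\sigma^2I))\le\tau$, then*
$$\lambda(f-T_z)\ge\nu(f-T_z)\quad\text{for all }f\in\mathcal F,\ z\in C.$$

*Proof.* Let $g=\sup_{x\in C}T_x-T_z$. Then $g\le f-T_z$, with equality on $C$. Moreover, $g$ is $L$-Lipschitz for $L=\sup_{x\in C}|\nabla f(x)-\nabla f(z)|$.

Fix $x,x'\in C$ and set $A=T_{x'}-T_x$. Since $A(x')\ge0$, we have $\mathbb EA_+(x+\sigma\xi)\ge2\tau|\nabla A|$. The triangle inequality gives $\sup_{x'}|\nabla A|\ge L/2$. From $g\ge T_x-T_z+A_+$ we obtain $\mathbb Eg(x+\sigma\xi)\ge g(x)+L\tau$.

Integrate this against $\nu$. Replacing $\nu*N(0,\sigma^2I)$ by $\lambda$ costs at most $L\tau$, so $\lambda g\ge\nu g$. □

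For a cube $C$ of side $h$, define
$$A_C=h^{-p}\int_CT_z\,dz,\qquad L_C=\sup_{x,x'\in C}|\nabla f(x)-\nabla f(x')|.$$
Thus $A_C$ is affine, and $A_C\le f$ everywhere.

**Lemma 3.**

*(a) The map $f\mapsto A_C$ is linear on Lipschitz functions, and $\sup_C|A_C|+h|\nabla A_C|\lesssim\sup_C|f|$.*

*(b) For convex $f$, we have $f-A_C\le\sqrt p\,hL_C$ on $C$.*

*(c) If $f\in\mathcal F$ and $[0,1]^p$ is divided into cubes of side $h$, then $\sum_CL_C\lesssim h^{1-p}$.*

*Proof.* For (a), the divergence theorem removes the derivative from $\int_C\nabla f(z)\cdot(y-z)\,dz$. Part (b) follows from $f(x)-T_z(x)\le(\nabla f(x)-\nabla f(z))\cdot(x-z)$.

For (c), let $c$ be the center of $C$ and let $u_i$ be the coordinate vectors. Put
$$d_C=\sum_{i=1}^p\big[f(c+phu_i)+f(c-phu_i)-2f(c)\big].$$
We have $0\le f-T_c\le d_C$ on the convex hull of the points $c\pm phu_i$. This hull contains the concentric cube of side $2h$, so $L_C\le4d_C/h$.

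Along a row of cubes in direction $u_i$, the $i$-th terms telescope to at most $2p^2h$. There are $h^{1-p}$ rows in each direction, so $\sum_Cd_C\lesssim h^{2-p}$. □

### C. Sampling Estimates

The next two lemmas adapt standard bounds. Let $\Omega=[-1,2]^p$ and $\mathcal F_0=\{f\in\mathcal F:f(0)=0\}$. For a linear functional on Lipschitz functions on $\Omega$, let $\|\cdot\|$ be the norm dual to the supremum norm.

**Lemma 4.** *Let $p\ge5$ and $0<h\le1$. Let $\Gamma_i$ be independent random functionals, and put $\Gamma=\sum_i(\Gamma_i-\mathbb E\Gamma_i)$. Then*
$$\mathbb E\sup_{f\in\mathcal F_0}|\Gamma f|\lesssim h^2\,\mathbb E\|\Gamma\|+h^{2-p/2}\Big(\sum_i\mathbb E\|\Gamma_i\|^2\Big)^{1/2}.$$

*Proof.* By [9], $\mathcal F_0$ has a $t$-net in the supremum norm on $\Omega$ whose cardinality has logarithm $\lesssim t^{-p/2}$. Passing to an $h^2$-net costs the first term.

On that net, symmetrize and condition on the $\Gamma_i$. The increments are sub-Gaussian with parameter $(\sum_i\|\Gamma_i\|^2)^{1/2}\|f-f'\|_\infty$. Dudley's chaining bound gives the second term, because $\int_{h^2}^\infty t^{-p/4}dt\lesssim h^{2-p/2}$. □

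For a Borel set $C$, write
$$q_C=P(C),\qquad n_C=\#\{j:X_j\in C\},\qquad S_C(g)=\frac1n\sum_{j:X_j\in C}g(Y_j-\Delta).$$

**Lemma 5.** *Consider i.i.d. records and Gaussian noise. Let $0<\gamma\le1/2$ and $\Lambda=c_p\ln(n/\gamma)$, with $c_p$ large. Fix at most $2n$ bounded Borel sets $C$ with $q_C\ge\Lambda/n$, and a point $z_C$ in the closed convex hull of each. With probability at least $1-\gamma$, we have $|\Delta|\le(\sigma+\operatorname{diam}\mathcal X)\sqrt{\Lambda/n}$, and the following hold for all these $C$ and all affine $A$.*

*(a) The error $|S_C(A)-\int_CA\,dP|$ is at most*
$$\sqrt{q_C\Lambda/n}\,\big(|A(z_C)|+(\sigma+\operatorname{diam}C)|\nabla A|\big)+2q_C|\nabla A||\Delta|.$$

*(b) Suppose $\operatorname{diam}C\le\sigma$ and $|\Delta|\le\sigma$. Let $a\ge0$ satisfy $q_C\bar\Phi(a+3)\ge\Lambda/n$. If $A\ge-a\sigma|\nabla A|$ at some point of the closed convex hull of $C$, then*
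$$S_C(A_+)\ge\tfrac12\sigma|\nabla A|\,q_C\bar\Phi(a+3).$$

*Proof.* The bound on $\Delta$ is a sub-Gaussian tail bound. Each coordinate of
$$1\{X_j\in C\}\Big(1,\ \frac{Y_j-z_C}{\sigma+\operatorname{diam}C}\Big)$$
has $k$-th absolute moment at most $k!\,q_C$ for $k\ge2$. Bernstein's inequality [17] and a union bound give $n_C\le2nq_C$ and (a).

For (b), consider the events $E=\{X\in C,\ u\cdot\xi\ge t\}$ with $|u|=1$. For each $C$, their shatter coefficient on $2n$ points is at most $\Pi=(2n+1)^{p+1}$. The relative deviation inequality [16] says that, except with probability $4\Pi e^{-n\eta^2/4}$, every such event has frequency at least $\mathbb P(E)-\eta\sqrt{\mathbb P(E)}$.

Take $\eta=\frac12\sqrt{\Lambda/n}$ and a union bound over $C$. Every event of probability at least $\Lambda/n$ then has frequency at least half its probability. For $u=\nabla A/|\nabla A|$ and $t=a+3$, each sample in $E$ satisfies $A(Y_j-\Delta)\ge\sigma|\nabla A|$. □

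## V. Radius Calibration for Federated Learning

The objective DRPri-W needs only a new radius. For Gaussian noise, set
$$\rho(n,\sigma,\gamma)=5e^{1/(2\sigma^2)}\sqrt{\frac{1+p\sigma^2}{n}}+\sqrt{\frac{(2\sigma^2+1/2)\ln(1/\gamma)}{n}}. \tag{3}$$
The server groups the clients by noise level. If there are $k$ groups, a group with $n_g$ records in total and noise level $\sigma_g$ receives the radius $\rho(n_g,\sigma_g,\gamma/k)$.

By Theorem 1 below and a union bound, with probability at least $1-\gamma$ the size-weighted objective bounds the clean global risk for all $\theta$. This holds even if every client has a different distribution and only one record. For small $\sigma$, Theorem 2 gives a better order than (3).

For example, take one group with $n=49{,}000$, $p=14$, $\sigma=1$ and $\gamma=0.05$. Formula (3) gives less than $0.16$. The noise term alone in [2] is $\sigma\sqrt p\approx3.74$.

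The smaller radius does not remove the bias $M\ell-P\ell\ge0$. That bias is already part of the certificate in [1], and it is what pays for the sampling error.

## VI. Theoretical Analysis

### A. Dimension-Free Analysis

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If an unbiased mechanism is $(\epsilon,\delta)$-LDP and $\int|y-x|^2Q_x(dy)\le V$ for all $x$, then*
$$\mathbb ER\le3(1+\sqrt V)\Big(\sqrt{e^\epsilon/n}+\sqrt\delta\Big).$$

*(b) For the Gaussian mechanism, $\mathbb ER\le5e^{1/(2\sigma^2)}\sqrt{(1+p\sigma^2)/n}$. Moreover, $R\le\rho(n,\sigma,\gamma)$ with probability at least $1-\gamma$.*

*Proof.* Let $r(x,\cdot)$ be a jointly measurable density, with respect to $M$, of the absolutely continuous part of $Q_x$. Any $0\le a\le r$ is allowed in Lemma 1. Independence and $a^2M\le aQ_x$ give
$$\operatorname{Var}e_0(x)\le\frac1n\int a\,dQ_x,\qquad \mathbb E|e_1(x)-\mathbb Ee_1(x)|^2\le\frac1n\int a\,|y-x|^2dQ_x. \tag{4}$$
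Also $\mathbb E|\Delta|^2\le(1+V)/n$.

(a) Take $a=\min(r,e^\epsilon)$. Averaging Definition 1 over $x'\sim P$ gives $Q_x(S)\le e^\epsilon M(S)+\delta$. Hence the measure $Q_x-aM=(Q_x-e^\epsilon M)_+$ has mass at most $\delta$.

It follows that $|\mathbb Ee_0|\le\delta$. Unbiasedness and Cauchy–Schwarz give $|\mathbb Ee_1|\le\sqrt{\delta V}$. The bounds in (4) are at most $e^\epsilon/n$ and $e^\epsilon V/n$. Lemma 1 proves the claim.

(b) Take $a=r$, so that $e_0$ and $e_1$ are centered. Put $b=(x-\mu)/\sigma$, which has $|b|\le1/\sigma$. Jensen's inequality gives
$$r(x,x+\sigma\xi)=\Big(\int e^{-|x-x'|^2/(2\sigma^2)-\xi\cdot(x-x')/\sigma}dP(x')\Big)^{-1}\le e^{1/(2\sigma^2)+\xi\cdot b}.$$
We have $\mathbb Ee^{\xi\cdot b}=e^{|b|^2/2}$ and $\mathbb E|\xi|^2e^{\xi\cdot b}=(p+|b|^2)e^{|b|^2/2}$. So both bounds in (4) are at most $e^{1/\sigma^2}(1+p\sigma^2)/n$, and Lemma 1 gives the bound on $\mathbb ER$.

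The variable $R$ is $\sigma/\sqrt n$-Lipschitz in $(\xi_j)$ and changes by at most $1/n$ when one $X_j$ changes. By Gaussian concentration and bounded differences [17], it is sub-Gaussian with variance factor $(\sigma^2+1/4)/n$. This gives (3). □

Since $\mathbb ER\ge\mathbb E|\Delta|\ge\sigma\mathbb E|\xi|/\sqrt n$, for $\sigma\ge1$ the expected radius is $\sigma\sqrt{p/n}$ up to universal constants, for every $P$.

### B. Optimal Radius Analysis

**Theorem 2.** *Let $p\ge5$ and $H=n^{-1/p}+\sigma\sqrt{\ln(1+n\sigma^p)}$. For all $n\ge1$ and $\sigma\ge0$,*
$$\rho^*(n,\sigma)\asymp\frac{1+\sigma+H^{2-p/2}}{\sqrt n}. \tag{5}$$

The radius has order $n^{-2/p}$ until $\sigma\asymp n^{-1/p}$. It then decreases, and reaches $n^{-1/2}$ at $\sigma\asymp1/\sqrt{\ln n}$.

*Proof.* The lower bound is proved in Section VII. For the upper bound, translate $\mathcal X$ into $[0,1]^p$ and restrict (2) to $\mathcal F_0$. The case $\sigma\ge1$ is Theorem 1(b).

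Suppose $\sigma\le n^{-1/p}$, so that $H\asymp n^{-1/p}$. Jensen's inequality gives $R\le\sup_f(M-M_n)f$. Points outside $\Omega$ contribute at most $2\mathbb E[|Y|1\{Y\notin\Omega\}]\lesssim\sigma^2$ in expectation. Apply Lemma 4 with $h=n^{-1/p}$ and $\Gamma_jf=f(Y_j)1\{Y_j\in\Omega\}/n$. This gives $\mathbb ER\lesssim n^{-2/p}$.

It remains to treat $n^{-1/p}\le\sigma\le1$.

*Step 1: the cell size.* Put $t=\max\{1,\sqrt{\ln(n\sigma^p)}/(2p)\}$. Divide $[0,1]^p$ into cubes of side $h=1/\lceil1/\min(1,\sigma t)\rceil$. Then $\sigma/2\le h\le\sigma t$ and $h\asymp\min(1,H)$.

The tolerance in Lemma 2 satisfies $\tau\ge\frac\sigma2\bar\Phi(\sqrt p\,t+1)\gtrsim\sigma e^{-pt^2}$. Consequently
$$m_0:=(h/\tau)^p\lesssim e^{2p^2t^2}\lesssim\sqrt{n\sigma^p}\lesssim\sqrt{nh^p}. \tag{6}$$

*Step 2: bad cells.* Let $C_j$ be the cell containing $X_j$, and condition on $(C_j)$. Let $P_C$ be $P$ conditioned on $C$, and let $M_C$ be the empirical measure of the $Y_j$ with $C_j=C$. Call an occupied cell bad if
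$$w_C:=W_1(M_C,P_C*N(0,\sigma^2I))>\tau .$$

By [4, Theorem 1], a sample of size $m$ from a law with centered third moment $\lesssim h^3$ has expected $W_1$ error $\lesssim hm^{-1/p}$. The concentration argument of Theorem 1(b) shows that $w_C$ has sub-Gaussian fluctuations of order $h/\sqrt{n_C}$. Hence $\mathbb Ew_C^{2p}\lesssim h^{2p}/n_C^2$.

Put $\zeta_C=n_C1\{C\text{ is bad}\}$. These variables are conditionally independent, and Markov's inequality gives
$$\mathbb E[\zeta_C^2\mid(C_j)]\lesssim m_0^2. \tag{7}$$

*Step 3: a linear lower bound.* Put $b_C(f)=P_C(f-A_C)$. In an occupied cell that is not bad, averaging Lemma 2 over $z$ gives $M_C(f-A_C)\ge b_C(f)$. In a bad cell, $M_C(f-A_C)\ge0$. Thus
$$M_nf\ge\sum_j\Gamma_jf-\frac1n\sum_C\zeta_Cb_C(f),\qquad \Gamma_jf=\frac{A_{C_j}(Y_j)+b_{C_j}(f)}n. \tag{8}$$

*Step 4: the two sums.* The first sum has unconditional mean $Pf$. Let $z_C$ be the center of $C$. Lemma 3(a) gives $\|\Gamma_j\|\lesssim(1+|Y_j-z_{C_j}|/h)/n$, so $\sum_j\mathbb E\|\Gamma_j\|^2\lesssim1/n$.

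The contribution of a cell $C$ to this sum is linear in the vector $\frac1n\sum_{C_j=C}(1,(Y_j-z_C)/h)$, with coefficients $\lesssim\|f\|_\infty$. That vector has standard deviation $\lesssim\sqrt{q_C/n}$. The centered sum $\Gamma$ therefore satisfies
$$\mathbb E\|\Gamma\|\lesssim\sum_C\sqrt{q_C/n}\le h^{-p/2}/\sqrt n .$$
Lemma 4 gives $\mathbb E\sup_f|\Gamma f|\lesssim h^{2-p/2}/\sqrt n$.

For the second sum in (8), condition on $(C_j)$. By (7) and Lemma 3(b),(c), its mean is $\lesssim m_0h^{2-p}/n$ for every $f$. Since $\|b_C\|\lesssim1$, Lemma 4 bounds its expected uniform fluctuation by a constant times
$$h^2\cdot h^{-p}m_0/n+h^{2-p/2}\cdot h^{-p/2}m_0/n=2m_0h^{2-p}/n.$$
By (6), this is $\lesssim h^{2-p/2}/\sqrt n$. Finally, $h^{2-p/2}\lesssim1+H^{2-p/2}$. □

### C. Domination Analysis

Domination requires the convex hull of the recentered sample to contain the support of $P$. In the worst case, this obstruction alone determines the threshold.

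**Theorem 3.** *Let $p\ge1$, $0<\gamma\le1/2$, and let the records be i.i.d. under Assumption 1. There is a constant $c'_p$ such that the sample dominates $P$ with probability at least $1-\gamma$ whenever*
$$n\ge c'_p\exp\Big(\tfrac12(1/\sigma+5)^2\Big)\ln(n/\gamma). \tag{9}$$
*For fixed $\eta\in(0,1)$, the infimum over $P$ of the probability of domination tends to $1$ if $\sigma\ge(1+\eta)/\sqrt{2\ln n}$, and to $0$ if $\sigma\le(1-\eta)/\sqrt{2\ln n}$.*

*Proof.* The first limit follows from (9) with $\gamma=1/n$. The second is proved in Section VII.

Rescale so that the noise level is $1$ and the diameter is at most $D=1/\sigma$. Put $s=\bar\Phi(3)/4$. Up to a null set, partition $\mathcal X$ into $m\lesssim(1+D)^p$ cells of positive mass and diameter at most $s$. Let $\mu_C$ be the conditional mean on $C$. Let $C_0$ be a cell of largest mass, with mean $\mu_0$.

Set $\kappa=\varphi(4)\varphi(D+4)/m$. By choosing $c'_p$ large, (9) makes the ratio
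$$\frac{n\kappa}{m^2(D+1)^2\Lambda} \tag{10}$$
exceed any prescribed constant. Call $C$ heavy if $q_C\bar\Phi(3)\ge\Lambda/n$, and light otherwise. The cell $C_0$ is heavy. We work on the event of Lemma 5 for the heavy cells, with $z_C=\mu_C$. On it, $|\Delta|\le(D+1)\sqrt{\Lambda/n}\le1$.

Let $f$ be convex. The measures $P$ and $M_n^\circ$ agree on affine functions, so we may assume $f\ge0$ and $T_{\mu_0}=0$.

*Step 1: curvature inside a heavy cell.* Put $T_C=T_{\mu_C}$. Let $f-T_C$ attain its maximum $\omega_C$ on $\overline C$ at $x_C$, and put $B_C=T_{x_C}-T_C$. Then $B_C(x_C)=\omega_C$ and $B_C(\mu_C)\le0$, so $|\nabla B_C|\ge\omega_C/s$. Lemma 5(b) with $a=0$ gives
$$\tfrac12S_C((B_C)_+)\ge q_C\omega_C\ge\int_C(f-T_C)\,dP. \tag{11}$$

*Step 2: separating the cells.* For a light cell, let $x_C$ maximize $f$ on $\overline C$, and put $T_C=T_{x_C}$. On samples from light cells, use $f\ge0$. On samples from a heavy cell $C\ne C_0$, use
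$$f\ge T_C+\tfrac12(B_C)_++\tfrac12(-T_C)_+ .$$
On samples from $C_0$, use
$$f\ge\tfrac12(B_{C_0})_++\frac1{2m}\sum_{C\ne C_0}(T_C)_+ .$$
With (11), these give $M_n^\circ f-Pf\ge\sum_{C\ne C_0}U_C$, where
$$U_C=\frac{S_{C_0}((T_C)_+)}{2m}+\begin{cases}\frac12S_C((-T_C)_+)+\big[S_C(T_C)-\int_CT_C\,dP\big],&C\text{ heavy},\\[2pt]-q_Cf(x_C),&C\text{ light}.\end{cases}$$
We show that each $U_C$ is nonnegative. Write $v=|\nabla T_C|$, and note that $T_C(\mu_0)\le f(\mu_0)=0$.

*Step 3: heavy cells.* We have $T_C(\mu_C)=av$ for some $a\in[0,D]$, and then $T_C(\mu_0)\ge-(D-a)v$. Put
$$\alpha=q_C\bar\Phi(a+3),\qquad\beta=q_{C_0}\bar\Phi(D-a+3).$$
Then $\beta\ge\kappa\ge\Lambda/n$. Also $\alpha\beta\ge q_C\kappa$, because $(a+4)^2+(D-a+4)^2\le4^2+(D+4)^2$.

Lemma 5(b) applies to the positive part corresponding to the larger of $\alpha$ and $\beta$. The two positive parts in $U_C$ therefore contribute at least
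$$\frac{v\max(\alpha,\beta)}{4m}\ge\frac{v\sqrt{q_C\kappa}}{4m}.$$
By Lemma 5(a), the bracket has absolute value at most $4(D+1)v\sqrt{q_C\Lambda/n}$. Since (10) is large, $U_C\ge0$.

*Step 4: light cells.* Here $f(x_C)\le Dv$ and $T_C(\mu_0)\ge-Dv$. Lemma 5(b) gives
$$U_C\ge\frac{v\kappa}{4m}-\frac{Dv\Lambda}{n\bar\Phi(3)}\ge0,$$
again because (10) is large. □

When the population has no gaps, polynomially small noise is enough.

**Theorem 4.** *Let $P$ have a density on $[0,1]^p$ that is bounded above and away from zero. Put $\sigma_n=(\ln n/n)^{1/\max(p,4)}$ for $p\ne4$, and $\sigma_n=(\ln^3n/n)^{1/4}$ for $p=4$. There is a constant $c$, depending on $p$ and the density bounds, such that for large $n$ and $\sigma\ge c\sigma_n$ the sample dominates $P$ with probability at least $1-1/n$.*

*If $\sigma=o(n^{-1/\max(p,4)})$, that probability is at most $1/2+o(1)$, and it tends to $0$ when $p\ge5$.*

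*Proof.* The converse is proved in Section VII. For $\sigma\ge1$, rescale and apply Theorem 3. Let $\sigma\le1$, and allow constants to depend on the density bounds.

Let $h$ be the largest dyadic side not exceeding $\sigma\bar\Phi(3)/(8\sqrt p)$. Apply Lemma 5 with $\gamma=1/n$ to all dyadic cubes of side at least $h$, with $z_C$ their centers. For large $c$ and $n$, there are at most $2n$ such cubes, each has $q_C\bar\Phi(3)\ge\Lambda/n$, and $|\Delta|\le\sigma$.

By mollification, it suffices to consider smooth convex $f$. Subtract an affine function so that $A_{[0,1]^p}=0$. Put $I(C)=\int_C\operatorname{tr}\nabla^2f$ and $I=I([0,1]^p)$. Summing over the cubes of side $h$,
$$M_n^\circ f-Pf=\sum_C\Big[S_C(f-A_C)-\int_C(f-A_C)\,dP\Big]+\sum_C\Big[S_C(A_C)-\int_CA_C\,dP\Big]. \tag{12}$$

*The first sum.* For each $z\in C$, there is $x\in\overline C$ with $|\nabla f(x)-\nabla f(z)|\ge L_C/2$. We have $f-T_z\ge(T_x-T_z)_+$ and $(T_x-T_z)(x)\ge0$. Applying Lemma 5(b) and averaging over $z$ gives
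$$S_C(f-A_C)\ge\sigma L_Cq_C\bar\Phi(3)/4 .$$
By Lemma 3(b), the integral subtracted in (12) is at most half of this lower bound. The divergence theorem gives $I(C)\lesssim h^{p-1}L_C$. Since $q_C\asymp h^p$ and $h\asymp\sigma$, the first sum is $\gtrsim\sigma^2I$.

*The second sum.* For a cube $C$ of side $r$, convexity and the $L^1$ Poincaré inequality give
$$\int_C(f-A_C)\le\sqrt p\,r^{1-p}\int_C\!\int_C|\nabla f(x)-\nabla f(z)|\,dx\,dz\lesssim r^2I(C).$$
Let $C'$ be the dyadic parent of $C$, and put $E_C=A_C-A_{C'}$. Then $\int_C|E_C|\lesssim r^2I(C')$. Equivalence of norms on affine functions gives
$$|E_C(z_C)|+r|\nabla E_C|\lesssim r^{2-p}I(C').$$
By telescoping, the second sum equals $\sum[S_C(E_C)-\int_CE_C\,dP]$, taken over all dyadic cubes with $h\le r\le1/2$. Lemma 5(a) bounds its absolute value by a constant times
$$I\sqrt{\Lambda/n}\sum_{r\text{ dyadic},\ h\le r\le1/2}\big(r^{2-p/2}+r\big).$$
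The last sum is $\lesssim1$ for $p\le3$, $\lesssim\ln n$ for $p=4$, and $\lesssim\sigma^{2-p/2}$ for $p\ge5$. In each case, (12) is nonnegative when $\sigma\ge c\sigma_n$ with $c$ large. □

## VII. Evaluation of Tightness

We evaluate the bounds analytically, on explicit instances.

### A. Dependence on the Privacy Budget

**Proposition 1.** *Let $1\le m\le n$ be an integer and $e^\epsilon=4m+1$. In some dimension there are a population and an unbiased $(\epsilon,0)$-LDP mechanism with $V\le2$ and $\mathbb ER\ge\frac1{19}\sqrt{e^\epsilon/n}$.*

*Proof.* Let $P$ be uniform on orthogonal vectors $x_1,\dots,x_m$ of length $1/\sqrt2$. On input $x_k$, set $J=k$ with probability $4/5$, and otherwise draw $J$ uniformly. Release
$$Y=(5x_J-\mu)/4+W,$$
where $W$ is a random sign times a uniform choice among $8n$ further orthonormal vectors. This mechanism is unbiased, its likelihood ratios are at most $4m+1$, and $V\le2$.

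Call sample $j$ good if no other sample uses $\pm W_j$ and at most $16n/m$ samples have index $J_j$. Each condition fails with probability at most $1/8$. Define
$$f(y)=\max_k\Big(2x_k-\sum_{j\text{ good},\,J_j=k}W_j\Big)\cdot y .$$
This function is convex and $\sqrt{18n/m}$-Lipschitz. We have $Pf=1$ and $f(Y_j)\le\frac54-1\{j\text{ good}\}$. Hence $\mathbb E(Pf-M_nf)\ge1/2$ and $\mathbb ER\ge\sqrt{m/(72n)}$. Finally, $m\ge e^\epsilon/5$. □

### B. Dependence on the Noise Level

*Proof of the lower bound in Theorem 2.* Two equally likely points at distance $1$ give $\mathbb ER\ge\mathbb E|\Delta|\gtrsim(1+\sigma)/\sqrt n$.

Let $s=KH$, where $K\ge8$ is a large constant. If $s>1/\sqrt p$, this already proves (5). Otherwise, let $P$ be uniform on the points $x_1,\dots,x_m$ of $s\mathbb Z^p\cap[0,1/\sqrt p]^p$. Then $m\asymp s^{-p}$ and $2\le m\le n$.

Let $n_k$ count the records at $x_k$, put $\eta_k=\operatorname{sign}(1/m-n_k/n)$, and define
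$$f(y)=\max_k\big[x_k\cdot y-|x_k|^2/2+\eta_ks^2/8\big]\in\mathcal F .$$
At $y=x_i+w$, a term $k\ne i$ exceeds term $i$ by at most $r|w|-r^2/4$, where $r=|x_k-x_i|\ge s$. Therefore $f(x_i)=|x_i|^2/2+\eta_is^2/8$, and
$$f(x_i+w)\le f(x_i)+x_i\cdot w+|w|^21\{|w|>s/4\}.$$
The quadratic part $|x_i|^2/2$ and the linear part $x_i\cdot w$ contribute zero to $\mathbb E(Pf-M_nf)$. The second and fourth binomial moments, with Hölder's inequality, give $\mathbb E|n_k-n/m|\gtrsim\sqrt{n/m}$. Hence
$$\mathbb ER\ge c_1s^{2-p/2}/\sqrt n-c_2\sigma^2e^{-s^2/(64\sigma^2)},$$
where $c_1,c_2$ do not depend on $K$. The second term is absent if $\sigma=0$.

For $\sigma>0$, put $t=s/\sigma$ and $b=n\sigma^p$. Then $t^2\ge K^2\ln(1+b)$ and $t\ge K\sqrt{\ln2}$. The ratio of the second term to the first is
$$\lesssim t^{p/2-2}\sqrt b\,e^{-t^2/64}\le t^{p/2-2}e^{-t^2/128},$$
so it is below $1/2$ for large $K$. □

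### C. Failure of Domination

*Proof of the converse in Theorem 3.* Take $P=(1-n^{-2})\delta_0+n^{-2}\delta_u$, with $|u|=1$. With probability tending to $1$, every record is $0$, $\max_ju\cdot\xi_j\le\sqrt{2\ln n}$, and $|\Delta|<\eta/2$. The function $f(y)=(u\cdot y-1+\eta/2)_+$ then has $M_n^\circ f=0<Pf$. □

*Proof of the converse in Theorem 4.* For $f_0(y)=|y-\mu|^2$,
$$M_n^\circ f_0-Pf_0=p\sigma^2+(M_n-M)f_0-|\Delta|^2. \tag{13}$$
Since $\sigma\to0$, Lyapunov's central limit theorem shows that $\sqrt n(M_n-M)f_0$ tends to a centered normal law with variance $\operatorname{Var}|X-\mu|^2>0$. Also $|\Delta|^2=O_{\mathbb P}(1/n)$. If $\sigma=o(n^{-1/4})$, then (13) is negative with probability tending to $1/2$. This settles $p\le4$.

Let $p\ge5$. Divide $[0,1]^p$ into cubes of side $r=1/\lceil(2n)^{1/p}\rceil$. At least half of them contain no point $Y_j-\Delta$ in their interior. Fix a nonzero smooth $\psi\ge0$ supported in $(-\frac12,\frac12)^p$, with $\|\nabla^2\psi\|\le1$.

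Add $r^2\psi((y-z_C)/r)$ to $f_0$ for every empty cube $C$ with center $z_C$. The resulting function is convex. Its $M_n^\circ$-integral is unchanged, while its $P$-integral increases by $\gtrsim n^{-2/p}$. When $\sigma=o(n^{-1/p})$, (13) is $o_{\mathbb P}(n^{-2/p})$, so domination fails with probability tending to $1$. □

## VIII. Conclusion

For losses convex in the record, the privacy noise need not be added to the Wasserstein radius. The increase it causes in the empirical risk pays for part of the sampling error, and above a sharp threshold it pays for everything except the error in the mean. As a result, unbiased locally private releases admit parametric radii for all convex Lipschitz losses at once.

The constants in Theorems 2–4 depend on the dimension, and Theorem 4 leaves a logarithmic gap. The results concern validity of the certificate and make no claim about resistance to poisoning attacks.

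## References

[1] S. Shi, C. Hu, D. Wang, Y. Zhu, and Z. Han, "Distributionally robust federated learning for differentially private data," in *Proc. of IEEE ICDCS*, 2022.

[2] F. Farokhi, "Distributionally-robust machine learning using locally differentially-private data," *Optimization Letters*, 2021; arXiv:2006.13488.

[3] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Mathematical Programming*, vol. 171, 2018.

[4] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probability Theory and Related Fields*, vol. 162, 2015.

[5] A. P. Hernandez, M. Ibrahim, and N. Gebraeel, "Private and distributionally robust federated multiclass classification," arXiv:2610.13631, 2026.

[6] J. Dufraiche, P. Mangold, M. Perrot, and M. Tommasi, "Learning with locally private examples by inverse Weierstrass private stochastic gradient descent," arXiv:2602.16436, 2026.

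[7] S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani, "Regularization via mass transportation," *Journal of Machine Learning Research*, vol. 20, 2019.

[8] R. Gao, "Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality," *Operations Research*, vol. 71, 2023.

[9] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Mathematical Journal*, vol. 17, 1976.

[10] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, "Convergence of smoothed empirical measures with applications to entropy estimation," *IEEE Transactions on Information Theory*, vol. 66, 2020.

[11] V. Strassen, "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, vol. 36, 1965.

[12] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, "Kantorovich duality for general transport costs and applications," *Journal of Functional Analysis*, vol. 273, 2017.

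[13] A. Alfonsi, J. Corbetta, and B. Jourdain, "Sampling of probability measures in the convex order by Wasserstein projection," arXiv:1709.05287, 2017.

[14] J. Kim, Y.-H. Kim, Y. Ruan, and A. Warren, "Statistical inference of convex order by Wasserstein projection," arXiv:2406.02840, 2024.

[15] L. Pomatto, P. Strack, and O. Tamuz, "Stochastic dominance under independent noise," *Journal of Political Economy*, vol. 128, 2020.

[16] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Applied Mathematics*, vol. 47, 1993.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
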